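# Hierarchical Fixed Point Iterations with Irregular Parameters: Compactness and Reduction to Almost Periodic Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $y_n=\beta_nSx_n+(1-\beta_n)x_n$, $x_{n+1}=P_C[\alpha_n\gamma f(x_n)+(I-\alpha_nA)Ty_n]$ in a real Hilbert space. Here $S,T$ are nonexpansive, $F(T)\ne\emptyset$, $A$ is Lipschitz and $\bar\gamma$-strongly monotone, $f$ is $\rho$-Lipschitz, $0\le\gamma\rho<\bar\gamma$, $\alpha_n,\beta_n\to0$ and $\sum\alpha_n=\infty$. We assume neither that $\beta_n/\alpha_n$ converges nor that the parameters vary slowly. If $\beta_n/\alpha_n$ is bounded on average and the parameters satisfy a Fourier condition involving only atomless measures, then the iterates are relatively compact and are asymptotic in norm to the same iteration projected onto the almost periodic points of $T$. These two conditions are also necessary for relative compactness to hold in all problems. They are satisfied, for instance, whenever $\alpha_n$ lies between two positive multiples of $n^{-\theta}$, $0<\theta\le1$, and $\beta_n=O(\alpha_n)$. Under the same conditions, a variational inequality tested on almost periodic orbits decides exactly whether the iterates converge strongly to a given fixed point or approach a given almost periodic orbit. The theorems of Wairojjana and Kumam follow as special cases.

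## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_C$ be the metric projection onto $C$. The following *standing assumptions* are in force.

- The mappings $S,T:C\to C$ are nonexpansive, and the fixed point set $F(T)$ is nonempty.
- The mapping $A:C\to H$, not necessarily linear, is $L$-Lipschitz and satisfies $\langle Ax-Ay,x-y\rangle\ge\bar\gamma\|x-y\|^2$.
- The mapping $f:C\to H$ is $\rho$-Lipschitz, $\gamma\ge0$, and $\eta:=\bar\gamma-\gamma\rho>0$.
- The parameters satisfy $\alpha_n\in(0,1]$ and $\beta_n\in[0,1]$.

For $\tau\in[0,\infty)$ the operator $A-\gamma f+\tau(I-S)$ is Lipschitz and strongly monotone. Hence there is exactly one point $\tilde x$ with
$$\tilde x\in F(T),\qquad\langle(A-\gamma f)\tilde x+\tau(I-S)\tilde x,\;x-\tilde x\rangle\ge0,\quad\forall x\in F(T).\tag{1.1}$$

Methods for (1.1) descend from the anchored iteration of Halpern [1] and Wittmann [2] and from the viscosity method of Moudafi [3]. For $\tau=0$ and linear $A$, Marino and Xu [4] used
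$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n.\tag{1.2}$$
Cianciaruso et al. [5] and Yao et al. [6] brought in the second mapping $S$ through an inner step, with $A=I$. Wairojjana and Kumam [7] merged the two schemes into
$$y_n=\beta_nSx_n+(1-\beta_n)x_n,\qquad x_{n+1}=P_C[\alpha_n\gamma f(x_n)+(I-\alpha_nA)Ty_n],\quad n\ge1.\tag{1.3}$$
Their Theorems 3.1 and 3.3 give $x_n\to\tilde x$ for linear $A$ and contractive $f$ when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\beta_n/\alpha_n\to\tau$, subject to conditions on the increments $\Delta\alpha_n=|\alpha_n-\alpha_{n-1}|$ and $\Delta\beta_n=|\beta_n-\beta_{n-1}|$. For $\tau=0$, the increments must be summable, or else $o(\alpha_n)$ and $o(\beta_n)$, respectively. For $\tau>0$, they require
$$\Delta\alpha_n+\Delta\beta_n=o(\alpha_n\beta_n),\qquad|1/\beta_n-1/\beta_{n-1}|=O(\alpha_n).$$
Later papers allow nonlinear $A$ [8] and sequences of nearly nonexpansive mappings [9], with parameter conditions of the same kind. Suzuki [10] examined how far such conditions can be relaxed for Halpern's iteration.

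The increment conditions serve to prove $\|x_n-Tx_n\|\to0$, which can fail without them. Our purpose is to determine the behavior of (1.3) whether or not it fails. For a finite interval $W$ of integers write $c(W)=\sum_{k\in W}c_k$. A *window sequence* is a sequence of such intervals with $\min W_j\to\infty$ and $\sup_j\alpha(W_j)<\infty$. Let $\mathbb T$ be the unit circle. Our hypotheses are the following.

**(H1)** $\alpha_n\to0$, $\beta_n\to0$ and $\sum\alpha_n=\infty$.

**(H2)** $\sup_j\beta(W_j)<\infty$ for every window sequence.

**(H3)** For $c=\alpha$ and $c=\beta$, every window sequence and every finite *atomless* Borel measure $\mu$ on $\mathbb T$,
$$\int_{\mathbb T}\Big|\sum_{k\in W_j}c_k\zeta^k\Big|^2d\mu(\zeta)\longrightarrow0.\tag{1.4}$$

Let $K$ be the set of points lying on almost periodic orbits of $T$. It is closed and convex, it contains $F(T)$, and $T$ acts on it as an affine isometry. We compare (1.3) with
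$$y_n'=P_K[\beta_nSz_n+(1-\beta_n)z_n],\qquad z_{n+1}=P_K[\alpha_n\gamma f(z_n)+(I-\alpha_nA)Ty_n'],\quad z_1\in K.\tag{1.5}$$
Theorem 3.1 shows that, under (H1)–(H3), $\{x_n\}$ is relatively compact and $\|x_n-z_n\|\to0$. No compactness of the data and no error bound is assumed. Theorem 3.2 shows that, given (H1), conditions (H2) and (H3) cannot be weakened. Theorem 3.3 is an exact convergence criterion for each individual problem satisfying (H1)–(H3). It contains the theorems of [7], and it identifies the limiting orbit when the parameters are modulated almost periodically. The regime $\beta_n/\alpha_n\to\infty$, treated under an error bound for a related scheme in [11], is excluded by (H2).

Several ingredients are classical. The affine isometric action of $T$ on recurrent orbits goes back to Edelstein [12] and Dafermos and Slemrod [13]. Our key Lemma 2.4 is a weighted nonlinear ergodic theorem in the tradition of Baillon [14] and Bruck [15]. It is modeled on the Jacobs–de Leeuw–Glicksberg splitting [16] and on the Fourier treatment of weighted linear averages [17]. The time rescaling in Section 3 is borrowed from stochastic approximation [18].

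## 2. Preliminaries

Condition (H1) is assumed in this section. Since (1.3) is compatible with translations, we take $0\in F(T)$. The letter $D$ denotes constants that may change from line to line.

A sequence $(v_k)_{k\in\mathbb Z}$ is *almost periodic* if, for each $\delta>0$, the integers $d$ with $\sup_k\|v_{k+d}-v_k\|\le\delta$ have bounded gaps. We use the following standard facts [19]. Such sequences have relatively compact range. They are preserved by forming tuples, by continuous maps on the closure of the range, and by uniform limits. A scalar one is a uniform limit of trigonometric polynomials and has a mean $M(v)$, uniformly over translates. A monotone real one is constant.

Write $\hat\mu(d)=\int\zeta^d\,d\mu$. Herglotz's theorem says that every positive definite sequence has this form. Wiener's lemma says that, for atomless $\mu$,
$$\sup_{m\in\mathbb Z}\frac1N\sum_{d=m}^{m+N-1}|\hat\mu(d)|\longrightarrow0\quad(N\to\infty).\tag{2.1}$$
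See [20]. The uniformity in $m$ holds because the corresponding average of $|\hat\mu(d)|^2$ is at most $\iint|N^{-1}\sum_{d=0}^{N-1}(\zeta\bar\omega)^d|\,d\mu(\zeta)d\mu(\omega)$.

Put $\operatorname{Var}(b;W)=\sum_{k\in W}|b_{k+1}-b_k|$. If $b_k,e_k\ge0$, then
$$b_{k+1}\le b_k+e_k\ \ \forall k\quad\Longrightarrow\quad\operatorname{Var}(b;W)\le\sup_kb_k+2e(W).\tag{2.2}$$
Also, if $0\le e_k\to0$ and $e(W_j)$ is bounded, then for each $J$ and all large $j$ we can cut $W_j$ into $J$ consecutive intervals $I$ with $e(I)\le D/J$, where $D$ is independent of $J$. Empty pieces are allowed and ignored.

The first lemma is a window version of Xu's lemma [21].

**Lemma 2.1.** *Let $\theta>0$, $e_n\ge0$, $\delta_n\in\mathbb R$ and $e_{n+1}\le(1-\theta\alpha_n)e_n+\delta_n$ for large $n$. If $\limsup_j\delta(W_j)<\infty$ for every window sequence, then $\{e_n\}$ is bounded. If $\limsup_j\delta(W_j)\le0$ for every window sequence, then $e_n\to0$.*

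*Proof.* Let $\Delta_m=\sup\{\delta(W)^+:\min W\ge m,\ \alpha(W)\le2\}$. In the first case $\Delta_m<\infty$ for large $m$, and in the second $\Delta_m\to0$. Let $m$ be large and $W=[i,n]$, with $i\ge m$ and $\alpha(W)\le2$. The products $\prod_{l=k+1}^n(1-\theta\alpha_l)$ lie in $[0,1]$ and increase with $k$. Abel summation therefore gives $e_{n+1}\le\exp(-\theta\alpha(W))e_i+\Delta_m$. Cut $[m,n]$ from the right into intervals with $1\le\alpha(W)\le2$, the leftmost possibly shorter. Iterating gives $\limsup e_n\le\Delta_m/(1-\exp(-\theta))$. ∎

Call a nonnegative null sequence $c$ *admissible* if, for every window sequence, $c(W_j)$ is bounded and (1.4) holds for all atomless $\mu$. Thus (H2) and (H3) say that $\alpha$ and $\beta$ are admissible. Call a nonnegative null sequence $\sigma$ *regular* if, for every window sequence, $\sigma(W_j)$ is bounded and $\operatorname{Var}(\sigma;W_j)\to0$.

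**Lemma 2.2.** *Let $\psi$ be a scalar almost periodic sequence.*

1. *If $\sigma$ is regular, then $\sum_{k\in W_j}\sigma_k\psi_k-\sigma(W_j)M(\psi)\to0$ for every window sequence.*
2. *If $\sigma$ is regular and $0\le c_k\le D\sigma_k$, then $c$ is admissible.*
3. *If $c$ is admissible and $\psi\ge0$, then $(c_k\psi_k)$ is admissible.*

*Proof.* Suppose that $|\phi_k|\le1$ and that all averages of $\phi$ over $N$ consecutive integers have modulus at most $\delta$. Cut $W$ into blocks of length $N$ and replace $\sigma$ by its average on each full block. This gives
$$\Big|\sum_{k\in W}\sigma_k\phi_k\Big|\le\delta\sigma(W)+N\operatorname{Var}(\sigma;W)+N\max_W\sigma.\tag{2.3}$$
For (1), apply this to a multiple of $\psi-M(\psi)$. For (2), bound the integral in (1.4) by $D^2\sum_{k,k'\in W_j}\sigma_k\sigma_{k'}|\hat\mu(k-k')|$, and apply (2.1) and (2.3) to the sum over $k$, uniformly in $k'$. For (3), note that multiplying $c_k$ by $\omega^k$, $\omega\in\mathbb T$, amounts to rotating $\mu$, and approximate $\psi$ uniformly by trigonometric polynomials. ∎

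Define $K$ as the set of points $q_0$ for which there is an almost periodic sequence $(q_k)_{k\in\mathbb Z}$ in $C$ with $Tq_k=q_{k+1}$ for all $k$. Let $E$ be the closed linear span of $K$. We also use the closed convex set
$$\Gamma=\{(y,y')\in C\times C:\ \|Tp\|^2-2\langle Tp,y'\rangle\le\|p\|^2-2\langle p,y\rangle\ \ \forall p\in C\}.$$

**Lemma 2.3.** *An almost periodic sequence $(q_k)$ in $C$ is an orbit of $T$ if and only if $(q_k,q_{k+1})\in\Gamma$ for all $k$. The set $K$ is closed and convex and contains $F(T)$. The mapping $T$ is a bijection of $K$ and extends from $K$ to an orthogonal operator $U$ on $E$. Every orbit of $U$ is almost periodic, and $\bigcup_{k\in\mathbb Z}U^kQ$ is relatively compact for each compact $Q\subset E$.*

*Proof.* If $(y,y')\in\Gamma$, the choice $p=y$ gives $\|Ty-y'\|^2\le\|y'\|^2-\|y\|^2$. So an almost periodic sequence with consecutive pairs in $\Gamma$ has nondecreasing, hence constant, norm, and is an orbit. Conversely, an almost periodic orbit has nonincreasing, hence constant, norm. The inequality defining $\Gamma$ then reads $\|Tp-Tq_k\|\le\|p-q_k\|$.

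Convexity of $K$ now follows from that of $\Gamma$. The distance between two almost periodic orbits is monotone and hence constant. It follows that $K$ is closed and that $T$ is a bijection of $K$ preserving inner products. This gives $U$. The last assertions follow by linearity, density and a finite net in $Q$. ∎

On $K$ we write $T^k$ for $U^k$, $k\in\mathbb Z$. The next lemma says that admissible averages of an approximate orbit can accumulate weakly only in $K$.

**Lemma 2.4.** *Let $\{w_k\}\subset C$ be bounded. Suppose that $\varepsilon_k:=\|w_{k+1}-Tw_k\|\to0$ and that $\varepsilon(W_j)$ is bounded for every window sequence. Let $c$ be admissible, let $(v_k)$ be almost periodic in $H$, and let $b\in\mathbb R$ satisfy $\langle v_k,p\rangle\le b$ for all $k$ and all $p\in K$. Then, for every window sequence,*
$$\limsup_{j\to\infty}\sum_{k\in W_j}c_k\big(\langle v_k,w_k\rangle-b\big)\le0.\tag{2.4}$$

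*Proof.* A continuous partition of unity on the closure of $\{v_k\}$ approximates $v_k$ uniformly by finite sums $\sum_i\psi_i(k)v_{k_i}$, with almost periodic $\psi_i\ge0$ and $\sum_i\psi_i=1$. By Lemma 2.2(3), it suffices to treat constant $v_k$.

If (2.4) fails, pass to a subsequence along which the sum has a positive limit and $c(W_j)\to m$. Necessarily $m>0$. By a diagonal argument, we may assume that all the limits
$$Y_l=\text{weak-}\!\lim_j\frac1{c(W_j)}\sum_{k\in W_j}c_kw_{k+l}\in C,\qquad\phi(l,l')=\lim_j\frac1{c(W_j)}\sum_{k\in W_j}c_k\langle w_{k+l},w_{k+l'}\rangle$$
exist for $l,l'\in\mathbb Z$. We obtain a contradiction by proving $Y_0\in K$.

*Step 1: a spectral measure.* By nonexpansiveness and (2.2), the sequences $\|w_k\|^2$ and $\|w_{k+d}-w_k\|^2$ have variation bounded in $j$ on $W_j+l$, for fixed $d,l$. The same then holds for $\langle w_k,w_{k+d}\rangle$. Since $\max_{W_j}c\to0$, we get $\phi(l+1,l'+1)=\phi(l,l')$. By Herglotz's theorem, $\phi(l,l')=\hat\mu(l-l')$ for a finite measure $\mu$. Convexity and weak lower semicontinuity give, for finitely supported real $(s_l)$,
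$$\Big\|\sum_ls_lY_l\Big\|^2\le\int\Big|\sum_ls_l\zeta^l\Big|^2d\mu.\tag{2.5}$$
For $p\in C$, expand and average the inequality $\|w_{k+l+1}-Tp\|^2\le\|w_{k+l}-p\|^2+o(1)$. The terms $\phi(l+1,l+1)$ and $\phi(l,l)$ cancel, so
$$(Y_l,Y_{l+1})\in\Gamma,\quad\forall l\in\mathbb Z.\tag{2.6}$$

*Step 2: the almost periodic part.* Write $\mu=\mu_a+\mu_c$, where $\mu_a$ is carried by the atoms $\zeta_1,\zeta_2,\dots$ and $\mu_c$ is atomless. The set
$$B_i=\{d\le0:\ |\zeta_r^d-1|\le1/i\text{ for all }r\le i\}$$
has bounded gaps, and $\delta_i:=\sup_{d\in B_i}\int|\zeta^d-1|^2d\mu_a\to0$. Let $m_i$ be the uniform probability on $B_i\cap(-N_i,0]$. By (2.1), we can choose $N_i$ so that $\int|\sum_dm_i(d)\zeta^d|^2d\mu_c\le1/i$. Then $\sum_dm_i(d)\zeta^d$ tends in $L^2(\mu)$ to the indicator of the set of atoms.

By (2.5), the limits $Z_l=\lim_i\sum_dm_i(d)Y_{l+d}$ exist in norm. With $R_l=Y_l-Z_l$, we have
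$$\Big\|\sum_ls_lZ_l\Big\|^2\le\int\Big|\sum_ls_l\zeta^l\Big|^2d\mu_a,\qquad\Big\|\sum_ls_lR_l\Big\|^2\le\int\Big|\sum_ls_l\zeta^l\Big|^2d\mu_c.\tag{2.7}$$
In particular, $\|Z_{l+d}-Z_l\|^2\le\delta_i$ for $d\in\pm B_i$, so $(Z_l)$ is almost periodic. Since $\Gamma$ is closed and convex, (2.6) holds for $Z$ too. By Lemma 2.3, $(Z_l)$ is an orbit in $K$ and has constant norm.

Taking $p=Z_l$ in (2.6) shows that $\langle Z_l,Y_l\rangle$ is nondecreasing in $l$. As $m_i$ is supported on $d\le0$,
$$\langle Z_0,Y_0\rangle\ge\sum_dm_i(d)\langle Z_d,Y_d\rangle\ge\Big\langle Z_0,\sum_dm_i(d)Y_d\Big\rangle-D\sqrt{\delta_i}\longrightarrow\|Z_0\|^2.$$
Thus
$$\langle Z_0,R_0\rangle\ge0.\tag{2.8}$$

*Step 3: the remainder vanishes.* Let $k\le N$. Use (2.6) with $p=w_i$ and $l=i-k$, replace $Tw_i$ by $w_{i+1}$, and sum over $k\le i<N$. We get
$$\|w_N\|^2-2\langle w_N,Y_{N-k}\rangle\le\|w_k\|^2-2\langle w_k,Y_0\rangle+D\varepsilon([k,N]).$$
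Put $b_i(q)=\|w_i-T^iq\|^2$ for $q\in K$. Since $Y=Z+R$ and $\|Z_l\|$ is constant, this becomes
$$2\langle w_k,R_0\rangle\le2\langle w_N,R_{N-k}\rangle+b_k(Z_{-k})-b_N(Z_{-k})+D\varepsilon([k,N]).\tag{2.9}$$

Fix $\delta>0$ and a finite $\delta$-net $Q\subset\{Z_l\}$ of this orbit. Cut $W_j$ into $J$ intervals $I$ with $c(I)+\varepsilon(I)\le D/J$. For $k\in I$ and $N=\max I$,
$$b_k(Z_{-k})-b_N(Z_{-k})\le D\delta+\sum_{q\in Q}\operatorname{Var}(b(q);I).$$
Moreover, $\operatorname{Var}(b(q);W_j)\le D$ by (2.2), uniformly for $q$ in the orbit. Multiply (2.9) by $c_k$, sum, and use (2.7):
$$2\sum_{k\in W_j}c_k\langle w_k,R_0\rangle\le D\sum_I\Big(\int\Big|\sum_{k\in I}c_k\zeta^k\Big|^2d\mu_c\Big)^{1/2}+D\delta+\frac{D(1+|Q|)}J.$$
Here $D$ is independent of $j$, $\delta$ and $J$. Each of the $J$ integrals tends to zero as $j\to\infty$, by admissibility. Letting next $J\to\infty$ and then $\delta\to0$, we obtain $\langle Y_0,R_0\rangle\le0$. With (2.8), this gives $\|R_0\|^2\le0$. Hence $Y_0=Z_0\in K$. ∎

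*Notation.* From now on $\lambda_n=\alpha_n+\beta_n$ and $B=I-S$. The operator $B$ is monotone and $2$-Lipschitz.

## 3. Main Results

**Theorem 3.1.** *Suppose that the standing assumptions and (H1)–(H3) hold. Let $\{x_n\}$ and $\{z_n\}$ be generated by (1.3) and (1.5) from any $x_1\in C$ and $z_1\in K$. Then:*

1. *$\{x_n\}$ is relatively compact in norm, and all its cluster points belong to $K$;*
2. *$\|x_n-z_n\|\to0$.*

*Proof.* *Step 1: basic estimates.* If $\alpha_nL^2\le\eta$, then $I-\alpha_nA$ has Lipschitz constant at most
$$(1-2\alpha_n\bar\gamma+\alpha_n^2L^2)^{1/2}\le1-\alpha_n\bar\gamma+\eta\alpha_n/2.\tag{3.1}$$
So, for large $n$, the maps $x_n\mapsto x_{n+1}$ and $z_n\mapsto z_{n+1}$ have Lipschitz constant at most $1-\eta\alpha_n/2$. They move $0$ by at most $D\lambda_n$. By (H2) and Lemma 2.1, both sequences are bounded. Consequently,
$$\|x_{n+1}-Tx_n\|+\|z_{n+1}-Tz_n\|\le D\lambda_n.\tag{3.2}$$

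Let $q$ range over a bounded subset of $K$. Put
$$q_n=T^nq,\quad g_n=Aq_{n+1}-\gamma f(q_n),\quad d=\|x_n-q_n\|,\quad e=\|Ty_n-q_{n+1}\|.$$
Monotonicity of $B$ gives
$$e^2\le\|y_n-q_n\|^2\le d^2-2\beta_n\langle Bq_n,x_n-q_n\rangle+D\beta_n^2.$$
Also,
$$\begin{aligned}\|x_{n+1}-q_{n+1}\|^2&\le e^2-2\alpha_n\langle ATy_n-\gamma f(x_n),Ty_n-q_{n+1}\rangle+D\alpha_n^2\\&\le e^2-2\alpha_n\bar\gamma e^2+\alpha_n\gamma\rho(d^2+e^2)-2\alpha_n\langle g_n,Ty_n-q_{n+1}\rangle+D\alpha_n^2.\end{aligned}$$
Since $\|x_{n+1}-Ty_n\|\le D\alpha_n$, for large $n$ we obtain
$$\begin{aligned}\|x_{n+1}-q_{n+1}\|^2\le{}&(1-2\eta\alpha_n)\|x_n-q_n\|^2-2\alpha_n\langle g_n,x_{n+1}-q_{n+1}\rangle\\&-2\beta_n\langle Bq_n,x_n-q_n\rangle+D\lambda_n^2.\end{aligned}\tag{3.3}$$
The sequences $(g_n)$ and $(Bq_n)$ are almost periodic.

*Step 2: weak limits in a rotating frame.* Let $n_j\to\infty$. We shall find a subsequence of $\{x_{n_j}\}$ converging to a point of $K$.

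Set $t_n=\sum_{i<n}\lambda_i$. For $t\in\mathbb R$, let $k_j(t)$ be the index $k$ with $t_k\le t_{n_j}+t<t_{k+1}$, and put $k_j(t)=1$ if $t_{n_j}+t<0$. Then $k_j(0)=n_j$ and $t_{k_j(t)}-t_{n_j}\to t$. For $s<t$, the intervals $W_j(s,t)=[k_j(s),k_j(t))$ form a window sequence. For any bounded sequence $h$,
$$\sum_{k\in W_j(s,t)}\lambda_kh_k=\int_s^th_{k_j(\sigma)}\,d\sigma+o(1).$$

Put $\xi_k=U^{-k}P_Ex_k$. For $q\in K$,
$$\|x_k-T^kq\|^2=\|x_k\|^2-2\langle\xi_k,q\rangle+\|q\|^2.\tag{3.4}$$
By (3.2), $\|x_k-T^kq\|^2-D_qt_k$ is nonincreasing in $k$ for a suitable constant $D_q$. Choose a countable set $K_0\subset K$ that contains $0$ and whose closed span contains every $\xi_k$. Apply Helly's selection theorem for each $q\in K_0$ and diagonalize. Along a subsequence, for every $t\in\mathbb R$, the numbers $\|x_{k_j(t)}\|^2$ converge and $\xi_{k_j(t)}$ converges weakly to some $\xi(t)\in E$. Define
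$$r(t)=\lim_j\|x_{k_j(t)}\|^2-\|\xi(t)\|^2\ge0.$$
The functions $r$ and $\xi$ are bounded and measurable, and $\xi$ is separably valued. By (3.4),
$$\lim_j\|x_{k_j(t)}-T^{k_j(t)}q\|^2=r(t)+\|\xi(t)-q\|^2,\quad\forall q\in K.\tag{3.5}$$

We may also assume that the functions $\alpha_{k_j(t)}/\lambda_{k_j(t)}$ converge weak* in $L^\infty(\mathbb R)$ to some $a\ge0$. Then
$$\int_{-\infty}^0a=\infty.\tag{3.6}$$
Otherwise, the intervals $W_j(-R,0)$, with $R=1,2,\dots$ and $j=j(R)$ large, would form a window sequence violating (H2).

Suppose that $v\in E$ and $\langle v,p\rangle\le b$ on $K$. Lemma 2.4, with $v_k=U^kv$, $c=\lambda$ and $w_k=x_k$, gives $\int_s^t\langle v,\xi\rangle\le b(t-s)$. By separation, every mean value of $\xi$ over an interval lies in $K$. By Lebesgue's differentiation theorem, $\xi(s)\in K$ for all $s$ outside a null set $\mathcal N$.

*Step 3: an inequality for $r$.* Fix $s\notin\mathcal N$ and $t>s$, and put $q=\xi(s)$ and $W_j=W_j(s,t)$. Let $(v_k)$ be almost periodic in $H$, $c\in\{\alpha,\beta\}$ and $i\in\{0,1\}$. We have
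$$\langle v_k,x_{k+i}-T^{k+i}q\rangle=\langle(I-P_E)v_k,x_{k+i}\rangle+\langle U^{-k-i}P_Ev_k,\xi_{k+i}-q\rangle.$$
The $c$-weighted sum of the first terms over $W_j$ tends to zero. This is Lemma 2.4 for $\pm(I-P_E)v_k$, with $b=0$ and $w_k=x_{k+i}$.

By Lemma 2.3, the closure $Q$ of $\{U^{-k-i}P_Ev_k\}$ is compact. The seminorm $|y|_Q=\max_{v\in Q}|\langle v,y\rangle|$ is therefore weakly continuous on bounded sets. By (2.2) and (3.4),
$$\sum_{k\in W_j}\lambda_k|\langle p,\xi_{k+1}-\xi_k\rangle|\to0$$
for $p\in K$, and hence for $p\in E$. Finite nets in $Q$ then give $\sum_{k\in W_j}\lambda_k|\xi_{k+1}-\xi_k|_Q\to0$. By dominated convergence,
$$\limsup_j\Big|\sum_{k\in W_j}c_k\langle v_k,x_{k+i}-T^{k+i}q\rangle\Big|\le\int_s^t|\xi(\sigma)-q|_Q\,d\sigma\le\sup_k\|v_k\|\int_s^t\|\xi(\sigma)-q\|\,d\sigma.$$

Now sum (3.3) over $W_j$ and apply this estimate to its two inner products. The convergence in (3.5) is bounded and pointwise, so it holds in $L^1(s,t)$. Hence
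$$\sum_{k\in W_j}\alpha_k\|x_k-T^kq\|^2\to\int_s^ta\,(r+\|\xi-q\|^2).$$
We conclude that, with $D$ independent of $s$ and $t$,
$$r(t)+\|\xi(t)-\xi(s)\|^2+2\eta\int_s^tar\le r(s)+D\int_s^t\|\xi(\sigma)-\xi(s)\|\,d\sigma.\tag{3.7}$$

*Step 4: $r$ vanishes.* Since $\xi$ is bounded, (3.7) implies
$$r(t)+\|\xi(t)-\xi(s)\|^2\le r(s)+D(t-s),\qquad s\notin\mathcal N,\ t>s.\tag{3.8}$$
Take a partition $s=s_0<\dots<s_m=t$ of mesh at most $h$, with $s_i\notin\mathcal N$ for $i<m$. For almost every $\sigma\in(s_i,s_{i+1})$, apply (3.8) on $[s_i,\sigma]$ and on $[\sigma,s_{i+1}]$ to get
$$\|\xi(\sigma)-\xi(s_i)\|^2\le r(s_i)-r(s_{i+1})+D(s_{i+1}-s_i).$$
By the Cauchy–Schwarz inequality,
$$\sum_i\int_{s_i}^{s_{i+1}}\|\xi(\sigma)-\xi(s_i)\|\,d\sigma\le\big[h(t-s)\big(\sup r+D(t-s)\big)\big]^{1/2}.$$
Adding (3.7) over the partition and letting $h\to0$ gives
$$r(t)+2\eta\int_s^tar\le r(s),\qquad s\notin\mathcal N,\ t>s.$$
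Thus $r(\sigma)\ge r(t)$ for almost every $\sigma<t$, and so $2\eta\,r(t)\int_s^ta\le\sup r$. Letting $s\to-\infty$ and using (3.6), we find $r\equiv0$.

Now (3.8) shows that $\xi$ is continuous from the left along points outside $\mathcal N$, so $\xi(0)\in K$. By (3.5), $\|x_{n_j}-T^{n_j}\xi(0)\|\to0$. The orbit of $\xi(0)$ is relatively compact in $K$. This proves (1).

*Step 5: reduction.* By (1), $d_n:=\operatorname{dist}(x_n,K)\to0$. For all $x,w\in H$, the variational characterization of $P_K$ gives
$$\|x-P_Kw\|^2\le\|x-w\|^2+2\|w-P_Kw\|\operatorname{dist}(x,K).\tag{3.9}$$
With $x=y_n$ and $w=\beta_nSz_n+(1-\beta_n)z_n$, this yields
$$\|y_n-y_n'\|^2\le\|x_n-z_n\|^2+D\beta_n(d_n+\beta_n).$$
Let $X_n$ and $X_n'$ be the arguments of the outer projections in (1.3) and (1.5). By (3.1),
$$\|X_n-X_n'\|\le(1-\eta\alpha_n/2)\max\{\|x_n-z_n\|,\|y_n-y_n'\|\}.$$
Moreover, $\|X_n'-z_{n+1}\|\le D\alpha_n$, $\operatorname{dist}(X_n,K)\le d_n+D\lambda_n$ and $\|x_{n+1}-z_{n+1}\|\le\|X_n-z_{n+1}\|$. A second use of (3.9) gives
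$$\|x_{n+1}-z_{n+1}\|^2\le(1-\eta\alpha_n/2)\|x_n-z_n\|^2+D\lambda_n(d_n+\lambda_n).$$
Lemma 2.1 and (H2) prove (2). ∎

The hypotheses on the parameters are optimal, already for affine problems.

**Theorem 3.2.** *Assume (H1), and take $H=C=\ell^2$, $A=I$, $\gamma=1$ and $x_1=0$. Suppose that the sequence (1.3) is relatively compact for every orthogonal operator $T$, every constant $f$ and every translation $S$. Then (H2) and (H3) hold.*

*Proof.* With $f\equiv v$ and $Sx=x+w$, the iteration is
$$x_{n+1}=\alpha_nv+(1-\alpha_n)T(x_n+\beta_nw).$$
First take $T=I$, $v=0$ and $\|w\|=1$. If $W=[m,n]$ and $\alpha_k\le1/2$ on $W$, then $\|x_{n+1}\|\ge\exp(-2\alpha(W))\beta(W)$. This proves (H2).

Next let $\mu\neq0$ be atomless. Identify $\ell^2$ with $L^2(\mu;\mathbb C)$, regarded as a real space, and let $T$ be multiplication by $\zeta$. The cluster set of $\{x_n\}$ is compact. It is $T$-invariant because $x_{n+1}-Tx_n\to0$.

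Suppose it contains some $y\ne0$. By compactness, there is $n_0$ such that $\|T^ny-T^{n_0}y\|<\|y\|$ for $n$ in a set of positive upper density. For those $n$,
$$\operatorname{Re}\int\zeta^{n-n_0}|y|^2d\mu>\|y\|^2/2.$$
This contradicts (2.1) for the atomless measure $|y|^2\mu$. Hence $x_n\to0$.

Finally, sum the identity
$$T^{-k-1}x_{k+1}-T^{-k}x_k=\alpha_kT^{-k-1}v+\beta_kT^{-k}w-\alpha_kT^{-k}(x_k+\beta_kw)$$
over $W_j$. It follows that $\sum_{k\in W_j}(\alpha_kT^{-k-1}v+\beta_kT^{-k}w)\to0$. The choices $(v,w)=(1,0)$ and $(v,w)=(0,1)$ give (H3). ∎

We turn to the identification of limits. For $q,p\in K$, put
$$\Lambda_k(q,p)=\alpha_k\langle AT^{k+1}q-\gamma f(T^kq),T^{k+1}p-T^{k+1}q\rangle+\beta_k\langle(I-S)T^kq,T^kp-T^kq\rangle.$$

**Theorem 3.3.** *Suppose that the standing assumptions and (H1)–(H3) hold, and let $q\in K$. Then $\|x_n-T^nq\|\to0$ if and only if*
$$\liminf_{j\to\infty}\sum_{k\in W_j}\Lambda_k(q,p)\ge0\quad\text{for every }p\in K\text{ and every window sequence.}\tag{3.10}$$
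*In particular, $\{x_n\}$ converges strongly if and only if some $q\in F(T)$ satisfies (3.10), and that point is then its limit.*

*Proof.* Write $\Lambda_k(q,p)=\langle V_k(q),p-q\rangle$, where
$$V_k(q)=\alpha_kU^{-k-1}P_E\big(AT^{k+1}q-\gamma f(T^kq)\big)+\beta_kU^{-k}P_EBT^kq.$$
The maps $V_k/\lambda_k$ are Lipschitz and bounded on bounded sets, uniformly in $k$. Put $u_k=T^{-k}z_k\in K$. By Theorem 3.1 and Lemma 2.3, $\{u_k\}$ is relatively compact. By (3.2), $\|u_{k+1}-u_k\|\le D\lambda_k$. Since $x_k-z_k\to0$, inequality (3.3) gives, for each $q\in K$,
$$\|x_{k+1}-T^{k+1}q\|^2\le(1-2\eta\alpha_k)\|x_k-T^kq\|^2-2\langle V_k(q),u_k-q\rangle+o(\lambda_k).\tag{3.11}$$

Assume (3.10), and let $(W_j)$ be a window sequence. Cut $W_j$ into $J$ intervals $I$ with $\lambda(I)\le D/J$. Replacing $u_k$ by its first value on each piece changes $\sum_{k\in W_j}\langle V_k(q),u_k-q\rangle$ by at most $D/J$. Every subsequence has a further subsequence along which these first values converge to points of $K$. Applying (3.10) to each piece and letting $J\to\infty$, we get
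$$\liminf_j\sum_{k\in W_j}\langle V_k(q),u_k-q\rangle\ge0.$$
Lemma 2.1 and (3.11) now give $x_n-T^nq\to0$.

Conversely, suppose $x_n-T^nq\to0$. Then $u_k\to q$, and $\|x_k-T^kp\|\to\|q-p\|$ for each $p\in K$. Sum (3.11), with $p$ in place of $q$, over $W_j$. This gives
$$\liminf_j\sum_{k\in W_j}\langle V_k(p),p-q\rangle\ge0.$$
As in Minty's lemma, replace $p$ by $q+s(p-q)$, divide by $s$ and let $s\downarrow0$. We obtain (3.10).

The last assertion follows because, by (3.2), any strong limit of $\{x_n\}$ is a fixed point of $T$. ∎

By the *frequencies* of $T$ we mean the eigenvalues, other than $1$, of the complexification of $U$.

**Corollary 3.4.** *Suppose that the standing assumptions, (H1) and (H3) hold, and let $\tau\in[0,\infty)$. Suppose that, for every window sequence and every frequency $\zeta$ of $T$,*
$$\beta(W_j)-\tau\alpha(W_j)\to0,\qquad\sum_{k\in W_j}\alpha_k\zeta^k\to0,\qquad\sum_{k\in W_j}\beta_k\zeta^k\to0.\tag{3.12}$$
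*Then $\{x_n\}$ converges strongly to the solution $\tilde x$ of (1.1).*

*Proof.* The first condition implies (H2). For $p\in K$, the point $\bar p=\lim_NN^{-1}\sum_{k=1}^NU^kp$ lies in $K$ and is fixed by $U$, so $\bar p\in F(T)$. All orbits of $U$ are relatively compact, so the eigenvectors of its complexification span a dense subspace. Thus $p-\bar p$ is a limit of sums of eigenvectors belonging to frequencies. By (3.12), $\sum_{k\in W_j}c_kU^k(p-\bar p)\to0$ for $c=\alpha,\beta$. Therefore
$$\sum_{k\in W_j}\Lambda_k(\tilde x,p)=\alpha(W_j)\langle(A-\gamma f)\tilde x+\tau B\tilde x,\bar p-\tilde x\rangle+o(1).$$
The inner product is nonnegative by (1.1), so Theorem 3.3 applies. ∎

The next corollary allows the parameters to fluctuate arbitrarily between fixed multiples of a monotone sequence.

**Corollary 3.5.** *Under the standing assumptions, let $\sigma_n$ decrease to $0$ with $\sum\sigma_n=\infty$. Suppose that*
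$$c_1\sigma_n\le\alpha_n\le c_2\sigma_n,\qquad\beta_n\le c_2\sigma_n$$
*for some $c_1,c_2>0$. Then the conclusions of Theorems 3.1 and 3.3 hold. If, in addition, $K=F(T)$ and $\beta_n/\alpha_n\to\tau$, then $x_n\to\tilde x$.*

*Proof.* Condition (H1) is clear and $\sigma$ is regular, so Lemma 2.2(2) gives (H2) and (H3). If $K=F(T)$, there are no frequencies, and Corollary 3.4 applies. ∎

For almost periodically modulated parameters, the iterates always select a single orbit, even when they do not converge.

**Corollary 3.6.** *Under the standing assumptions, let $\sigma_n$ be as in Corollary 3.5. Let $\alpha_n=a_n\sigma_n$ and $\beta_n=b_n\sigma_n$, where $a,b$ are almost periodic, $\inf a_n>0$ and $b_n\ge0$. Then there is exactly one $q\in K$ such that*
$$\lim_{N\to\infty}\frac1N\sum_{k=1}^N\frac{\Lambda_k(q,p)}{\sigma_k}\ge0,\quad\forall p\in K,\tag{3.13}$$
*and $\|x_n-T^nq\|\to0$.*

*Proof.* For $q\in K$ and $e\in E$, the sequence $\langle V_k(q),e\rangle/\sigma_k$ is almost periodic. Its mean has the form $\langle\bar V(q),e\rangle$ with $\bar V(q)\in E$, and $\bar V$ is Lipschitz. Since
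$$\langle V_k(q)-V_k(q'),q-q'\rangle\ge\eta\alpha_k\|q-q'\|^2,$$
the map $\bar V$ is strongly monotone with constant $\eta M(a)>0$. So (3.13), which reads $\langle\bar V(q),p-q\rangle\ge0$, has a unique solution. By Lemma 2.2(1),
$$\sum_{k\in W_j}\Lambda_k(q,p)=\sigma(W_j)\langle\bar V(q),p-q\rangle+o(1).$$
Hence (3.10) holds, and Corollary 3.5 completes the proof. ∎

**Remark 3.7.** Each set of hypotheses in [7, Theorems 3.1 and 3.3] makes $\alpha$ and $\beta$ regular. Lemma 2.2 then gives (H3) and (3.12), so both theorems, and those of [6] that they extend, follow from Corollary 3.4. The condition on $1/\beta_n-1/\beta_{n-1}$ is not used.

**Remark 3.8.** The equality $K=F(T)$ holds if all Picard orbits of $T$ converge weakly, since a weakly convergent almost periodic sequence is constant. It also holds for orthogonal operators with no complex eigenvalue other than $1$, such as the bilateral shift. For all these mappings, Corollary 3.5 gives $x_n\to\tilde x$ with no condition on the increments.

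The final example shows that convergence can depend on the data as well as on the parameters.

**Example 3.9.** Let $H=C=\mathbb C$, $Tx=e^{i\vartheta}x$ with $\vartheta/\pi$ irrational, $A=I$, $\gamma=1$, $f\equiv v$ and $Sx=x+w$. Take
$$\alpha_n=\frac{2+\cos n\vartheta}{n+3},\qquad\beta_n=\frac{1+\cos n\vartheta}{n+3}.$$
The ratio $\beta_n/\alpha_n$ has no limit, and none of the increment conditions of [7] holds. Here $F(T)=\{0\}$, $K=\mathbb C$ and
$$\bar V(q)=2q-\tfrac12(e^{-i\vartheta}v+w).$$
Corollary 3.6 gives
$$x_n-\tfrac14e^{in\vartheta}(e^{-i\vartheta}v+w)\longrightarrow0.$$
Thus $x_n$ converges, to $\tilde x=0$, exactly when $w=-e^{-i\vartheta}v$. In every other case its cluster points fill a circle of radius $|e^{-i\vartheta}v+w|/4$.

## References

[1] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

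[2] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Archiv der Mathematik*, vol. 58, pp. 486–491, 1992.

[3] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[4] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 318, pp. 43–52, 2006.

[5] F. Cianciaruso, G. Marino, L. Muglia, and Y. Yao, "On a two-step algorithm for hierarchical fixed point problems and variational inequalities," *Journal of Inequalities and Applications*, Article ID 208692, 2009.

[6] Y. Yao, Y. J. Cho, and Y.-C. Liou, "Iterative algorithms for hierarchical fixed points problems and variational inequalities," *Mathematical and Computer Modelling*, vol. 52, pp. 1697–1705, 2010.

[7] N. Wairojjana and P. Kumam, "General iterative algorithms for hierarchical fixed points approach to variational inequalities," *Journal of Applied Mathematics*, 2012.

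[8] Y. Wang and W. Xu, "Strong convergence of a modified iterative algorithm for hierarchical fixed point problems and variational inequalities," *Fixed Point Theory and Applications*, article 121, 2013.

[9] I. Karahan and M. Özdemir, "Strong convergence with a modified iterative projection method for hierarchical fixed point problems and variational inequalities," arXiv:1403.3210, 2014.

[10] T. Suzuki, "Reich's problem concerning Halpern's convergence," *Archiv der Mathematik*, vol. 92, pp. 602–613, 2009.

[11] G. Marino and H.-K. Xu, "Explicit hierarchical fixed point approach to variational inequalities," *Journal of Optimization Theory and Applications*, vol. 149, pp. 61–78, 2011.

[12] M. Edelstein, "On non-expansive mappings of Banach spaces," *Proceedings of the Cambridge Philosophical Society*, vol. 60, pp. 439–447, 1964.

[13] C. M. Dafermos and M. Slemrod, "Asymptotic behavior of nonlinear contraction semigroups," *Journal of Functional Analysis*, vol. 13, pp. 97–106, 1973.

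[14] J.-B. Baillon, "Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert," *Comptes Rendus de l'Académie des Sciences de Paris*, vol. 280, pp. 1511–1514, 1975.

[15] R. E. Bruck, "On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak ω-limit set," *Israel Journal of Mathematics*, vol. 29, pp. 1–16, 1978.

[16] K. de Leeuw and I. Glicksberg, "Applications of almost periodic compactifications," *Acta Mathematica*, vol. 105, pp. 63–97, 1961.

[17] M. Lin, J. Olsen, and A. Tempelman, "On modulated ergodic theorems for Dunford–Schwartz operators," *Illinois Journal of Mathematics*, vol. 43, pp. 542–567, 1999.

[18] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics, vol. 1709, pp. 1–68, Springer, 1999.

[19] C. Corduneanu, *Almost Periodic Functions*, 2nd edition, Chelsea, 1989.

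[20] Y. Katznelson, *An Introduction to Harmonic Analysis*, 3rd edition, Cambridge University Press, 2004.

[21] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.
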